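# Distributed Clustering for All Outlier Budgets at Once, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-clustering when the number of outliers is not fixed in advance. A solution is then described by its *profile*, which gives for every $t$ the radius needed to cover all but $t$ points. Given any achievable target profile, we find in polynomial time at most $k$ centers that meet it for all $t$ simultaneously, up to an absolute constant factor in the radius and a factor $1+\epsilon$ in $t$. With $\epsilon=0$ the task is NP-hard. It follows that every monotone homogeneous function of the sorted distances, convex or not, has an $(O(1),1+\epsilon)$-approximation. The running time is polynomial when the aspect ratio is polynomial. It is always polynomial for ordered $k$-median with arbitrary nonnegative weights and for monotone symmetric norms with outliers. The guarantees carry over to one round of communication, in which each site sends $O(\epsilon^{-2}k\log^2 n)$ points that depend neither on the objective nor on the number of outliers.

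## 1 Introduction

Large datasets are often stored at many sites, and they are rarely clean. Chen, Sadeqi Azer and Zhang [11] showed how to cluster such data in one round. Each site sends a small summary, and a coordinator runs a second level clustering on the union of the summaries. Their protocol targets the median and means objectives and takes the number $t$ of outliers as input. They leave the choice of $t$ as a separate problem.

Often no single $t$ is right. One may want 90% of the points within distance 1 of a center, 99% within distance 10, and all but a handful within distance 100. One may also want to minimize a robust statistic, such as a weighted sum of several quantiles of the distances. The analysis in [11] suggests that such goals may be within reach. In each round it compares a ball radius with the best radius at which $k$ centers cover a constant fraction of the remaining points, so it controls many quantiles together. However, it spends $O(k\log n)$ centers to do so. In this paper we ask whether all quantiles can be controlled with just $k$ centers.

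Let $X$ be a multiset of $n$ points and $F$ a set of candidate centers in a metric space.

**Definition 1 (profile, demand).** For $C\subseteq F$, let $u_C(r)=|\{x\in X: d(x,C)>r\}|$. The *profile* of $C$ is $\rho_C(t)=\min\{r\ge0: u_C(r)\le t\}$, defined for real $t\ge 0$. The set $C$ *meets the demand* $(r,t)$ if $u_C(r)\le t$.

Thus $\rho_C(0)\ge\dots\ge\rho_C(n-1)$ are the sorted distances. In general no single $C$ is nearly optimal for every $t$. For example, take $k=1$, a group of $n/3$ coinciding points, and a distant, diffuse group of $2n/3$ points. The appropriate goal is to match any list of demands that can be met together.

**Definition 2 (loss).** A *loss* is a nonnegative, coordinatewise monotone function $f$ of a sorted vector $x_0\ge\dots\ge x_{n-1}\ge0$, such that $f(ax)\le af(x)$ for $a\ge1$. It is given by a value oracle. Put
$$\mathrm{cost}^\beta_f(C)=f\big(\rho_C(0),\rho_C(\beta),\dots,\rho_C((n-1)\beta)\big),\qquad \mathsf{OPT}_f=\min_{|C|\le k}\mathrm{cost}^1_f(C).$$
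A set $C$ is an *$(\alpha,\beta)$-approximation* if $|C|\le k$ and $\mathrm{cost}^\beta_f(C)\le\alpha\,\mathsf{OPT}_f$.

Two families of losses deserve mention.

- *Weighted sums* $\sum_i w_ix_i$ with arbitrary $w_i\ge0$ give the general ordered median problem [23].
- *Trimmed norms* $\|(x_t,\dots,x_{n-1})\|$, for a monotone symmetric norm, include $(k,t)$-median, $(k,t)$-center and the square root of $(k,t)$-means.

For trimmed norms, Definition 2 gives the usual bicriteria guarantee. If $\beta\le2$, then $\rho_C(\lfloor\beta t\rfloor+h)\le\rho_C(\beta(t+\lfloor h/2\rfloor))$ for integers $h\ge0$. So discarding $\lfloor\beta t\rfloor$ points leaves norm at most $2\,\mathrm{cost}^\beta_f(C)$.

**Computation Model.** We use the coordinator model with one round of communication. The points are split arbitrarily among $s$ sites, which know $n$, $k$ and $\epsilon$. Each site sends one message to the coordinator. A weighted point costs one unit of communication, and distances are supplied by an oracle.

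**Our Contributions.** Our main contribution is a second level clustering algorithm, together with a summary that preserves its guarantee. For every fixed $\epsilon>0$ we obtain the following.

1. Given any demands that $k$ centers can meet together, we find in polynomial time at most $k$ centers that meet $(O(r),(1+\epsilon)t)$ for each demand $(r,t)$. The constant depends neither on $\epsilon$ nor on the number of demands (Theorem 1).
2. Every loss has an $(O(1),1+\epsilon)$-approximation in time polynomial in the input size and the aspect ratio. For weighted sums and trimmed norms the aspect ratio plays no role (Corollary 1).
3. The same approximation is achieved in one round with communication $O(\epsilon^{-2}sk\log^2n)$. The loss and the outlier budgets may be chosen after the messages are sent (Theorem 2).

The slack $1+\epsilon$ in Theorem 1 is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Proposition 1). We know of no earlier polynomial-time guarantee of this kind with $k$ centers, even for weighted sums. The results are theoretical: the approximation constant and the exponent of the running time are large, and we report no experiments.

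The difficulty is as follows. There are $O(\epsilon^{-1}\log n)$ relevant scales. At each scale, rounding the natural linear program loses a few balls of points, which matters only when one ball holds a noticeable fraction of the budget. A feasible solution abandons only $O_\epsilon(1)$ disjoint balls of this kind per scale, but guessing them all takes quasi-polynomial time.

We show that $O_\epsilon(1)$ *bits* per scale suffice. Isolated balls that a single center can serve are nearly interchangeable, so we may assume that the abandoned ones are among the lightest. For the other balls there is a dichotomy. Either the linear program can place a whole center near each of them, or its dual gives a distribution that hits a poorly served region with constant probability.

**Related Work.** For a single budget $t$, Charikar et al. [9] gave a 3-approximation for $k$-center and a bicriteria approximation for $k$-median. Constant factors with exactly $t$ outliers are known for median and means [12, 20]; see Jiang [18] for a recent improvement. Our bicriteria results do not subsume these.

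Constant factors are also known for weighted sums with non-increasing weights [5, 8] and for monotone symmetric norms [8]. Deng and Zhang [13] handle weights that vanish on the $t$ largest distances and are non-increasing afterwards. In all these works the objective is convex in the distances that are kept. Kumar and Kleinberg [21] and Pulyassary and Swamy [24] treat general objectives using extra centers. Algorithms for colorful $k$-center [1, 17] handle several coverage constraints at one radius, with the number of constraints in the exponent of $n$. Priority $k$-center with outliers [2] has many radii but one coverage constraint.

In the distributed setting, [14, 15] reduce the dependence of the communication on $t$ by allowing extra outliers. As in [11], both $t$ and the objective are fixed in advance. Coresets that serve many ordered objectives at once were studied for Euclidean data in [4].

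Several of our tools are borrowed. The summary combines the successive sampling of Mettu and Plaxton [22], as used in [11], with sampling inside clusters as in Chen [10]. The rounding uses the filtering of [7, 16] and the Beck–Fiala argument [3], in the manner of [19]. Sampling constraints from a dual solution is in the spirit of Clarkson [6].

## 2 Preliminaries

Table 1 collects the notation. We put $d(x,\emptyset)=\infty$ and $y(V)=\sum_{c\in V}y_c$.

| Symbol | Meaning |
|---|---|
| $N$ | $n+\lvert F\rvert$ |
| $\Delta$ | ratio of the largest to the smallest positive distance |
| $B(p,r)$ | points of $X$ within distance $r$ of $p\in X\cup F$ |
| $y[p,r]$ | sum of $y_c$ over all $c\in F$ within distance $r$ of $p$ |
| $(r_j,t_j)$ | the demand at level $j\in[L]$ |
| $C^*$ | a set of at most $k$ centers meeting all demands |

*Table 1: Notation.*

We need two standard lemmas.

**Lemma 1 (Hoeffding).** If $Y_i\in[0,b_i]$ are independent and $Y=\sum_iY_i$, then $\Pr[|Y-\mathbf EY|\ge\lambda]\le2\exp(-2\lambda^2/\sum_ib_i^2)$.

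**Lemma 2 (after [3, 19]).** Let $y\in[0,1]^F$ and let $\mathcal L$ be a laminar family on $F$. Let $a_1,\dots,a_L\in\mathbb R_{\ge0}^F$ satisfy $\sum_ja_j(c)\le\Gamma$ for all $c\in F$. In polynomial time one can find $Y\in\{0,1\}^F$ such that $\lfloor y(V)\rfloor\le Y(V)\le\lceil y(V)\rceil$ for all $V\in\mathcal L$, and $|a_j\cdot(Y-y)|\le2\Gamma$ for all $j$.

*Proof.* Start with $Y=y$, and suppose that $\phi>0$ coordinates are fractional. Call $V\in\mathcal L$ *frozen* if $Y(V)$ is an integer. Call $j$ *active* if $a_j$ sums to more than $2\Gamma$ over the fractional coordinates. Fewer than $\phi/2$ indices are active.

Remove from each frozen set its maximal proper frozen subsets. The resulting sets are disjoint and have integer sums, so each contains zero or at least two fractional coordinates. Hence the frozen sets impose at most $\phi/2$ independent equations on the fractional coordinates.

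Some nonzero direction on these coordinates therefore preserves all frozen sums and all active $a_j\cdot Y$. Move along it until a new coordinate or a new set becomes integral, and repeat. No set sum crosses an integer. Once $j$ is inactive, $a_j\cdot Y$ changes by at most $2\Gamma$ in total. ∎

## 3 The Second Level Clustering

In this section we work in the centralized model. Section 4 applies the result to distributed data.

### 3.1 The Algorithm

Let $\epsilon\le1/10$. We assume that the demands are in *normal form*:
$$r_1>0,\qquad r_{j+1}\ge300\,r_j,\qquad t_j\ge(1+\epsilon)t_{j+1},\qquad t_L=1/2.$$
The reduction to this form is in the proof of Theorem 1. Put $t_0=(1+\epsilon)t_1$. A set $C$ *covers $x$ at level $j$* if $d(x,C)\le r_j$.

Let $W=O(\epsilon^{-1}\log\epsilon^{-1})$ be the least positive integer with $(1+\epsilon)^W\ge576W^2/\epsilon^4$. Set
$$\delta=\epsilon^2,\qquad \eta=\frac{\epsilon^3}{36W^2}\le\frac{\delta}{360}.$$
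Summing geometric series gives
$$\sum_{i\le j}\frac{t_j}{t_i}\le\frac2\epsilon,\qquad \sum_{i:\,i\le j-W}\frac{3t_{j-1}}{t_i}\le\frac\eta4,\qquad \sum_{j:\,j\ge i+W}\frac{3t_{j-1}}{t_i}\le\frac\eta4.\tag{1}$$

The following quantity measures how well $C$ serves a set $S\subseteq X$ at all levels up to $j$.

**Definition 3 (defect).** $\displaystyle \mathrm{def}_j(C,S)=\sum_{i=1}^{j}\frac{|\{x\in S:d(x,C)>r_i\}|}{t_i}.$

**Definition 4 (atom).** A center $c\in F$ is *$j$-isolated* if $\mathrm{def}_j(\{c\},B(c,5r_j))\le\eta$. The pair $(c,j)$ is an *atom* if in addition its *weight* $|B(c,r_j)|$ lies in $[\delta t_j/2,\;2t_{j-1}]$. A level $i\le j$ is *relevant* for this atom if $|B(c,r_i)|>\delta t_i/4$.

If $c$ is $j$-isolated, then
$$|B(c,5r_j)\setminus B(c,r_i)|\le\eta t_i\qquad\text{for all }i\le j.\tag{2}$$
In particular, an atom $(c,j)$ has $|B(c,5r_j)|\le3t_{j-1}$. Its own level is relevant, and by (1) it has at most $W$ relevant levels.

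Scan the atoms in non-increasing order of level. *Select* $(a,j)$ unless an already selected $(c,J)$ has $d(a,c)\le4r_J$. Let $Z$ consist of the $\lceil5W/\eta\rceil$ lightest selected atoms of each level, or all of them if a level has fewer.

The algorithm attaches labels YES and NO to pairs $(p,j)$ with $p\in X\cup F$. A label is a guess at whether a certain near-feasible solution has a center within $37r_j$ of $p$. We classify pairs $(x,j)\in X\times[L]$ as follows.

- The pair is *dense* if $|B(x,12r_j)|>\delta t_j$.
- It is *settled* if $d(x,p)\le36r_j$ for some YES pair $(p,i)$ with $i\le j$, or for some NO pair $(p,j)$.
- It is *open* if it is dense and not settled.

Step 2 of the algorithm fixes sets $E_j\subseteq X$ of points that are *exempt* from the budget at level $j$. Let $\mathcal P$ be the polytope of all $y\in[0,1]^F$ and $z\in[0,1]^{X\times[L]}$ that satisfy, for all $x$ and $j$,
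$$y(F)\le k,\qquad z_{x,j}\ge1-y[x,r_j],\qquad \sum_{x\notin E_j}z_{x,j}\le(1+\epsilon)t_j,$$
$$y[p,37r_j]\ge1\ \text{ for YES pairs }(p,j),\qquad y[p,37r_j]=0\ \text{ for NO pairs }(p,j).$$
For an open pair $(p,j)$, write
$$S_{p,j}=B(p,18r_j),\qquad D_{p,j}(z)=\sum_{i\le j}\sum_{x\in S_{p,j}}\frac{z_{x,i}}{t_i}.$$

> **Algorithm 1: Profile-Clustering (one run)**
>
> **Input:** $X$, $F$, $k$, and demands in normal form. **Output:** at most $k$ centers, or failure.
>
> 1. For each selected atom $(c,J)\notin Z$, label $(c,j)$ YES for every relevant $j$. For each $(c,J)\in Z$, label $(c,j)$ by a fair coin for every relevant $j$, and also for $j=J+1$ if $J<L$.
> 2. Let $E_j$ be the union of the balls $B(c,2r_j)$ over the YES pairs $(c,i)$ of Step 1 with $i\le j$.
> 3. While some open pair $(p,j)$ has $|S_{p,j}|>2t_j$, label it YES.
> 4. If $\mathcal P$ is empty, fail. If some $(y,z)\in\mathcal P$ has $D_{p,j}(z)\le\eta$ for all open pairs, round $y$ by Lemma 8 and return the result.
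> 5. Otherwise compute a distribution $\mu$ on the open pairs such that $\mathbf E_{(p,j)\sim\mu}D_{p,j}(z)>\eta$ for every $(y,z)\in\mathcal P$. Draw a pair from $\mu$, label it by a fair coin, and go to Step 4.

The distribution $\mu$ exists by the minimax theorem, and it can be found by linear programming.

### 3.2 The Analysis

**Theorem 1.** There is an absolute constant $\alpha$ with the following property. Suppose we are given $\epsilon\in(0,1)$ and a list of demands $(r,t)$ with integer budgets $t\ge0$, all of which are met by some set of at most $k$ centers. Then in time $N^{O(1)}n^{\tilde O(\epsilon^{-8})}$ we can find, with probability $1-1/n^2$, a set $C\subseteq F$ with $|C|\le k$ and
$$u_C(\alpha r)\le(1+\epsilon)t\qquad\text{for every demand }(r,t).$$

Here $\tilde O$ hides factors polylogarithmic in $1/\epsilon$. We first derive the consequence for losses.

**Corollary 1.** For every loss $f$, an $(O(1),1+\epsilon)$-approximation can be found with probability $1-1/n^2$ in time $\Delta\cdot N^{O(1)}n^{\tilde O(\epsilon^{-8})}$. For weighted sums and trimmed norms the factor $\Delta$ can be dropped.

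*Proof.* Let $\beta=1+\epsilon$ and let $\rho^*$ be the profile of an optimal solution. For $0\le i<n$, let $i^+$ be the least element of $\{0\}\cup\{\lfloor\beta^h\rfloor:h=0,1,\dots\}$ that is at least $i$. Then $i\le i^+\le\beta i$, and $T=\{i^+:0\le i<n\}$ has size $O(\epsilon^{-1}\log n)$.

We enumerate guesses $\tau(b)$ for $b\in T$, apply Theorem 1 to the demands $(\tau(b),b)$, and keep the output with the least $\mathrm{cost}_f^{\beta^2}$. For a guess with $\tau\ge\rho^*$, the output satisfies
$$\rho_C(\beta^2i)\le\rho_C(\beta i^+)\le\alpha\,\tau(i^+).$$

*General losses.* Let $\tau(b)$ be $\rho^*(b)$ rounded up to a power of 2, with zero left unchanged. There are $2^{|T|+\log_2\Delta+O(1)}$ such monotone sequences. Since $\tau(i^+)\le2\rho^*(i)$, the cost is at most $2\alpha\,\mathsf{OPT}_f$.

*Trimmed norms.* Guess $R=\rho^*(t)$ and use only the demands with $b\ge t$. Round $\max\{\rho^*(b),R/n\}$ instead of $\rho^*(b)$, which leaves $O(\log n)$ possible values. Adding $R/n$ to every coordinate adds at most $\|(R,0,\dots,0)\|\le\mathsf{OPT}_f$ to the norm. So the cost is at most $4\alpha\,\mathsf{OPT}_f$.

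*Weighted sums.* Let $\omega_b=\sum_{i:\,i^+=b}w_i$, and use only the demands with $\omega_b>0$. Put $V=\sum_b\omega_b\rho^*(b)$, so $V\le\mathsf{OPT}_f$. If $V=0$, take $\tau=0$. Otherwise guess $U\in[V,2V]$, by guessing the largest term of $V$ and multiplying it by a power of 2. Then guess the integers $m_b=\lceil|T|\omega_b\rho^*(b)/U\rceil$. They sum to at most $2|T|$, so there are at most $2^{3|T|}$ choices. With $\tau(b)=m_bU/(|T|\omega_b)$, the cost is at most $2\alpha U\le4\alpha\,\mathsf{OPT}_f$.

Finally, rescale $\epsilon$. ∎

The rest of this subsection proves Theorem 1. Lemma 5 turns $C^*$ into a solution that is consistent with Step 1. Lemma 6 shows that the algorithm stays consistent with that solution with probability $2^{-O_\epsilon(L)}$. Lemmas 7 and 8 show that the final $y$ can be rounded.

We begin with a counting lemma, which says that few disjoint small sets can be served poorly.

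**Lemma 3.** Let $S_1,\dots,S_q\subseteq X$ be disjoint sets, each of size at most $3t_{j-1}$. Suppose that for every $i\le j$, the set $C$ leaves at most $2t_i$ points of their union uncovered at level $i$. If $\mathrm{def}_j(C,S_h)>\theta\ge\eta/2$ for all $h$, then $q\le4W/\theta$.

*Proof.* By (1), the levels $i\le j-W$ contribute at most $\eta/4\le\theta/2$ to each defect. The other levels contribute at most $2W$ to the sum of all the defects. Hence $q\theta/2\le2W$. ∎

**Lemma 4.**

(a) Distinct selected atoms $(c,J)$ and $(c',J')$ satisfy $d(c,c')>4r_{\max\{J,J'\}}$.

(b) For every atom $(a,j)$ there is a selected atom $(c,J)$ such that $J\ge j$, $d(a,c)\le2r_j$, and $j$ is relevant for $(c,J)$. In particular, Step 1 labels $(c,j)$.

*Proof.* Part (a) is the selection rule. The same rule gives a selected $(c,J)$, possibly $(a,j)$ itself, with $J\ge j$ and $d(a,c)\le4r_J$. Then $B(a,r_j)\subseteq B(c,5r_J)$. By (2), at least $(\delta/2-\eta)t_j>\delta t_j/4$ points of $B(a,r_j)$ lie in $B(c,r_j)$. This proves (b). ∎

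A label of $(p,j)$ is *true for $C$* if it is YES exactly when $d(p,C)\le37r_j$.

**Lemma 5 (exchange).** There is a set $C^\circ\subseteq F$ with $|C^\circ|\le k$, independent of the algorithm's coins, such that the following hold.

(a) The labels that Step 1 assigns for atoms outside $Z$ are true for $C^\circ$.

(b) If all labels of Step 1 are true for $C^\circ$, then for every $i$, the set $C^\circ$ leaves at most $(1+\epsilon)t_i$ points of $X\setminus E_i$ uncovered at level $i$.

*Proof.* The *zone* of a selected atom $(c,J)$ is the set of candidate centers within $2r_J$ of $c$. Zones are disjoint by Lemma 4(a). Call the atom *bad* if $d(c,C^*)>2r_j$ for some relevant $j$. Call it *abandoned* if this holds for $j=J$, that is, if $C^*$ misses its zone.

A bad atom has $\mathrm{def}_J(C^*,B(c,r_J))>\delta/4$. By Lemma 3, each level has at most $m=16W/\delta$ bad atoms.

Start with $C=C^*$ and process the levels $J=L,\dots,1$. For each bad atom $(c,J)\notin Z$, perform one of two operations.

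- *Move.* If the atom is not abandoned, replace one center $g$ in its zone by $c$.
- *Exchange.* If it is abandoned, add $c$ and delete a center $g$, called the *donor*, from the zone of an atom $(c',J)\in Z$. Different exchanges use different atoms of $Z$. We choose the donors below.

Let $C^\circ$ be the final set. Clearly $|C^\circ|\le k$, and each zone is touched by at most one operation. Every bad atom $(c,J)\notin Z$ has $c\in C^\circ$, and the zones of the other atoms outside $Z$ are unchanged. This proves (a).

*Effect on levels $i\le J$.* A move uncovers only points of $B(c,5r_J)\setminus B(c,r_i)$. An exchange newly covers all of $B(c,r_i)$, since the zone of $(c,J)$ contained no center. The number of points it uncovers is at most
$$|B(c',5r_J)|\le|B(c',r_J)|+\eta t_J\le|B(c,r_J)|+\eta t_J,$$
because $Z$ holds the lightest atoms. By (2), either operation raises $u_C(r_i)$ by at most $\min\{2\eta t_i,\,3t_{J-1}\}$. By (1), the total increase from all levels $J\ge i$ is at most
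$$m(2W\eta+\eta/4)\,t_i\le\frac{36W^2\eta}{\delta}\,t_i=\epsilon t_i.$$
Whichever donors are used, we therefore have
$$u_C(r_i)\le(1+\epsilon)t_i\quad\text{as long as only levels }J\ge i\text{ have been processed.}\tag{3}$$

*Choice of donors.* Suppose level $J$ needs an exchange, and let $C$ be the current set at the start of this level. An abandoned atom of level $J$ has weight between $1$ and $t_J$, so $J<L$. Also, $Z$ contains $\lceil5W/\eta\rceil$ atoms of level $J$, all of weight at most $t_J$. For each such atom $(c',J)$ that is not abandoned, pick a *candidate* $g\in C$ in its zone. By (2), $|B(g,r_J)|\le(1+\eta)t_J$.

We claim that no candidate $g$ is $(J+1)$-isolated. Otherwise (2) gives $|B(g,r_{J+1})|\le(1+2\eta)t_J$. This ball contains $B(c',r_J)$, so $(g,J+1)$ is an atom. By Lemma 4(b), a selected atom of level at least $J+1$ then lies within $2r_{J+1}+2r_J$ of $c'$. This contradicts Lemma 4(a).

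Call a candidate $g$ *lonely* if no other center of $C$ is within $10r_{J+1}$ of it. The balls $S_g=B(g,5r_{J+1})$ of the lonely candidates are disjoint. At levels up to $J+1$, only $g$ covers points of $S_g$. The claim thus gives $\mathrm{def}_{J+1}(C,S_g)>\eta$, and (3) gives
$$|S_g|\le(1+\eta)t_J+(1+\epsilon)t_J\le3t_J.$$
Since (3) currently holds for all $i\le J+1$, Lemma 3 shows that at most $4W/\eta$ candidates are lonely. At least $W/\eta-m\ge2m$ candidates remain.

Join two centers of $C$ if they are within $10r_{J+1}$ of each other, and properly 2-color a spanning forest of this graph. At least $m$ of the remaining candidates share a color, and we take the donors from these. Each donor has a neighbor of the other color. During level $J$ that neighbor either stays or moves by at most $2r_J$.

Hence, for every $J<L$, each center present before level $J$ is within $11r_{J+1}$ of a center present after it. Summing over level $J$ and all lower levels, every donor of level $J$ is within $12r_{J+1}$ of $C^\circ$. If the donor came from $(c',J)$, the true label of $(c',J+1)$ is therefore YES.

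*Effect on levels $i>J$.* An operation of level $J$ uncovers only points within $r_i$ of the deleted center $g$. For a move, $g$ is within $2r_J$ of $c$, and $(c,J)$ is a YES pair. For an exchange, $g$ is within $2r_J$ of $c'$, and $(c',J+1)$ is a YES pair. Since $r_i+2r_J\le2r_i$, all these points belong to $E_i$. Together with (3), this proves (b). ∎

**Lemma 6 (few guesses).** With probability $2^{-O(LW^2/\eta)}$, Algorithm 1 reaches the rounding in Step 4.

*Proof.* Step 1 tosses at most $L(W+1)\lceil5W/\eta\rceil$ coins. Condition on all its labels being true for $C^\circ$.

If $(p,j)$ is open, then $S_{p,j}$ is disjoint from $E_i$ for every $i\le j$. Otherwise $p$ would be within $20r_j$ of a YES pair of level at most $j$, and $(p,j)$ would be settled. So if $|S_{p,j}|>2t_j$, Lemma 5(b) shows that $C^\circ$ covers a point of $S_{p,j}$ at level $j$. The labels of Step 3 are therefore true. After Step 3, every open pair has $|S_{p,j}|\le2t_j$.

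Let $y^\circ$ be the indicator vector of $C^\circ$, and let $z^\circ_{x,i}$ indicate that $d(x,C^\circ)>r_i$. As long as all labels are true, $(y^\circ,z^\circ)\in\mathcal P$, and the algorithm does not fail. For open pairs, (1) gives
$$D_{p,j}(z^\circ)=\mathrm{def}_j(C^\circ,S_{p,j})\le4/\epsilon.$$
In Step 5 this quantity has mean greater than $\eta$ under $\mu$. It thus exceeds $\eta/2$ with probability at least $\eta\epsilon/8$. Call an execution of Step 5 *successful* if this happens and the new label is true. Given that all earlier executions were successful, the next one is successful with probability at least $\eta\epsilon/16$.

Consider the pairs $(p,j)$ drawn at a fixed level $j$ during a sequence of successful executions. Each was open when drawn, so the points $p$ are more than $36r_j$ apart and the sets $S_{p,j}$ are disjoint. These sets avoid $E_1,\dots,E_j$. By Lemmas 3 and 5(b), there are at most $8W/\eta$ of them.

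So a sequence of successful executions has length at most $8WL/\eta$. With probability at least $(\eta\epsilon/16)^{8WL/\eta}$, all executions are successful and the loop ends with the rounding. The bound follows because $16/(\eta\epsilon)\le(1+\epsilon)^W$. ∎

Given $y$, call a point $x$ *safe at level $j$* if $y[x,73r_j]\ge1$.

**Lemma 7.** Let $(y,z)$ be the point found in Step 4. Every point of $E_j$ is safe at level $j$. For every dense pair $(p,j)$, either $p$ is safe at level $j$ or $y[p,r_j]=0$.

*Proof.* A point within $36r_j$ of a YES pair of level at most $j$ is safe at level $j$. A point $p$ within $36r_j$ of a NO pair of level $j$ has $y[p,r_j]=0$. This handles exempt points and settled pairs.

Now let $(p,j)$ be open, and suppose for contradiction that $y[p,19r_j]<1$. Define a random set $A$ as follows. For each $a\in F$ within $19r_j$ of $p$, let $A=\{a\}$ with probability $y_a$. With the remaining probability, let $A=\emptyset$. For $x\in S_{p,j}$ and $i\le j$,
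$$\Pr[d(x,A)>r_i]=1-y[x,r_i]\le z_{x,i}.$$
Hence some outcome has $\mathrm{def}_j(A,S_{p,j})\le D_{p,j}(z)\le\eta$.

At level $j$, this outcome covers all but at most $\eta t_j$ points of $B(p,12r_j)$, which has more than $\delta t_j$ points. So $A=\{a\}$ with $d(a,p)\le13r_j$ and $|B(a,r_j)|\ge\delta t_j/2$. Since $B(a,5r_j)\subseteq S_{p,j}$, the center $a$ is $j$-isolated and $|B(a,r_j)|\le2t_j$. Thus $(a,j)$ is an atom. By Lemma 4(b), some labeled pair $(c,j)$ has $d(p,c)\le15r_j$. Then $(p,j)$ is settled, a contradiction. ∎

**Lemma 8 (rounding).** From the point $(y,z)$ found in Step 4 we can compute, in polynomial time, a set $C$ with $|C|\le k$ and $u_C(438r_j)\le(1+5\epsilon)t_j$ for all $j$.

*Proof.* Process the radii $r_1,73r_1,r_2,73r_2,\dots,r_L,73r_L$ in this order. Each is at least four times the previous one.

For a radius $R$, scan $X$ in non-increasing order of $y[x,R]$. If an earlier *leader* for this radius is within $4R$ of $x$, then $x$ *follows* one such leader. Otherwise $x$ becomes a leader and follows itself. The *cell* of a leader $p$ consists of the candidate centers within $R$ of $p$, together with all cells of smaller radii that contain one of these centers.

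By induction, the cell lies within $R+4(R/4)=2R$ of $p$. So cells of the same radius are disjoint. Also by induction, the earlier cells are laminar, and an earlier cell that meets the new cell is contained in it. Thus all cells, together with $F$, form a laminar family $\mathcal L$. If $x$ follows a leader whose cell is $V$, then
$$y(V)\ge y[x,R]\qquad\text{and}\qquad d(x,c)\le6R\ \text{ for all }c\in V.\tag{4}$$

Let $\mathcal V_j$ be the collection of cells of radius $r_j$ with $y(V)<1$. For $V\in\mathcal V_j$, let $w(V)$ be the number of followers $x$ of its leader such that $(x,j)$ is not dense and $x$ is not safe at level $j$. Put $a_j(c)=w(V)/t_j$ if $c\in V\in\mathcal V_j$, and $a_j(c)=0$ otherwise.

We now bound $\sum_ia_i(c)$. Let $j$ be the largest level with $a_j(c)>0$, and let $x$ be a follower counted in $a_j(c)$. By (4), for each $i\le j$ the followers counted in $a_i(c)$ lie in $B(x,12r_j)$. This ball has at most $\delta t_j$ points. By (1),
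$$\sum_ia_i(c)\le2\delta/\epsilon=2\epsilon.$$

Apply Lemma 2 with $\Gamma=2\epsilon$, and let $C$ be the support of $Y$. Then $|C|\le\lceil y(F)\rceil\le k$, and every cell with $y(V)\ge1$ receives a center. Fix a level $j$ and consider three kinds of points.

- A safe point is within $6\cdot73r_j=438r_j$ of $C$, by (4).
- A dense point that is not safe has $z_{x,j}=1$, by Lemma 7.
- Any other point is within $6r_j$ of $C$, unless its leader's cell lies in $\mathcal V_j$ and receives no center.

Since $Y(V)\in\{0,1\}$ for $V\in\mathcal V_j$, the number of exceptions of the third kind is at most
$$\sum_{V\in\mathcal V_j}w(V)(1-Y(V))\le\sum_{V\in\mathcal V_j}w(V)(1-y(V))+4\epsilon t_j.$$
By (4), the sum on the right is at most the sum of $z_{x,j}$ over points of the third kind. Points that are not safe lie outside $E_j$, by Lemma 7. Therefore
$$u_C(438r_j)\le\sum_{x\notin E_j}z_{x,j}+4\epsilon t_j\le(1+5\epsilon)t_j.\qquad∎$$

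*Proof of Theorem 1.* Assume $\epsilon\le1/10$, and let $\alpha=300\cdot438$. Add the demand $(d_{\max},0)$, where $d_{\max}$ is the largest distance. Replace each zero radius by an $r>0$ so small that $\alpha r$ is below every positive distance.

Round the radii up to powers of 300. Round positive budgets up to powers of $1+\epsilon$, and replace zero budgets by $1/2$. Then delete demands that are implied by a remaining demand. The result is in normal form, has $L=O(\epsilon^{-1}\log n)$, and is met by $C^*$.

Repeat Algorithm 1 until it returns a set $C$. By Lemma 8, an original demand $(r,t)$ with $t\ge1$ satisfies
$$u_C(\alpha r)\le(1+5\epsilon)(1+\epsilon)t\le(1+7\epsilon)t.$$
For $t=0$ we get $u_C(\alpha r)\le3/4$, so $u_C(\alpha r)=0$. Rescaling $\epsilon$ gives the stated guarantee.

**The running time.** Each label given in Step 3 or Step 5 settles an open pair. So one run solves $O(nL)$ linear programs of polynomial size. By Lemma 6, we may stop after $2^{O(LW^2/\eta)}\log n$ runs and fail with probability at most $1/n^2$. Since $W^2/\eta=\tilde O(\epsilon^{-7})$, this number is $n^{\tilde O(\epsilon^{-8})}$. ∎

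### 3.3 The Need for Slack

**Proposition 1.** For every constant $\alpha\ge1$, it is NP-hard to distinguish demands that $k$ centers can meet from demands that $k$ centers cannot meet even after all radii are multiplied by $\alpha$. This holds on the real line.

*Proof.* Take a set cover instance $T_1,\dots,T_q\subseteq[\ell]$ with $k<q$, and an integer $R>\alpha$. Put a candidate center at $c_i=iR^{\ell+2}$ for each $i\in[q]$. For each $j\in[\ell]$, put $1+\mathbf 1[j\in T_i]-\mathbf 1[j-1\in T_i]$ points at $c_i+R^j$.

A set $C$ has exactly $|C|j+|\{c_i\in C:j\in T_i\}|$ points within distance $R^j$, and the same number within $\alpha R^j$. Take the demands $(R^j,\,n-kj-1)$ for $j\in[\ell]$. With or without the factor $\alpha$, they can be met if and only if $k$ of the sets cover $[\ell]$. ∎

Budgets are integers, so a slack $\epsilon<1/n$ is the same as no slack. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the running time in Theorem 1 therefore cannot be polynomial in both the input size and $1/\epsilon$.

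## 4 Distributed Clustering with Outliers

We now give a summary that preserves whole profiles. In this section the optimal centers may be arbitrary points of the ambient metric space. A weighted point counts as that many copies, and an extra index names the dataset on which $u$, $\rho$ or the cost is evaluated. We assume $k\le n$.

> **Algorithm 2: Profile-Summary$(A,k,\epsilon)$**
>
> Let $A_0=A$ and $m=\Theta(\epsilon^{-2}k\log n)$. For $i=0,1,\dots$, while $A_i\ne\emptyset$:
>
> 1. Draw a sample $S_i$ of $\lceil20k\ln n\rceil$ points from $A_i$, uniformly with replacement.
> 2. Let $R_i$ be the least radius such that $G_i=\{x\in A_i:d(x,S_i)\le R_i\}$ contains at least half of $A_i$. Put $A_{i+1}=A_i\setminus G_i$.
> 3. Group the points of $G_i$ by their nearest point of $S_i$. Split each group into blocks of size $\lceil|G_i|/m\rceil$, with at most one smaller block per group.
> 4. From each block output one uniformly random point, weighted by the size of the block.

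Every site runs Algorithm 2 on its own data and sends the output. Let $Q$ be the union of these summaries. Its total weight is $n$.

**Lemma 9.** With probability $1-O(1/n^2)$, for all nonempty $C\subseteq X$ with $|C|\le k$ and all $r\ge0$,
$$u_C^Q(5r)\le(1+\epsilon)u_C^X(r)\qquad\text{and}\qquad u_C^X(5r)\le(1+\epsilon)u_C^Q(r).$$

*Proof.* We first show that each round of each site has the following two properties with probability $1-O(n^{-3})$. There are at most $n$ rounds in total, so a union bound applies.

(i) *If $R_i>2r$, then $u_C^{A_i}(r)\ge|A_i|/4$ for all $C$.* Among the pairs $(C,r)$ with $u_C^{A_i}(r)<|A_i|/4$, fix one with the least $r$. Partition the covered points by nearest center. The parts of size at least $|A_i|/(4k)$ together contain at least half of $A_i$. The sample misses one of these parts with probability at most $kn^{-5}$. If it hits them all, then $R_i\le2r$.

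(ii) *For all $C$ and $r$, the output of round $i$ estimates $u_C^{G_i}(r)$ within $\epsilon|G_i|/8$.* If the blocks are singletons, the estimate is exact. Otherwise it is unbiased, and the blocks have size at most $2|G_i|/m$. By Lemma 1, the estimate fails with probability at most $2\exp(-\epsilon^2m/64)$. We take a union bound over the at most $n^k(n+1)$ sets of the form $\{x\in X:d(x,C)>r\}$.

Now fix $C$, $r$, and a site with data $A$ and summary $Q_A$. Let $i$ be its first round with $R_i>2r$, and take $A_i=\emptyset$ if there is none.

Each point removed before round $i$ is within $4r$ of the representative of its block. So this part of the data satisfies both inequalities with no error.

On $A_i$, property (ii) bounds the error by $\epsilon|A_i|/8$ at every radius. By (i), $u_C^A(r)\ge|A_i|/4$. By (i) and (ii), $u_C^{Q_A}(r)\ge|A_i|/8$. The error is thus at most $\epsilon$ times either quantity. Summing over the sites proves the lemma. ∎

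**Theorem 2.** For any partition of $X$ among $s$ sites and any loss $f$, there is a protocol with the following properties.

- With probability $1-O(1/n^2)$, it outputs $C\subseteq X$ with $|C|\le k$ and $\mathrm{cost}_f^{1+\epsilon}(C)=O(\mathsf{OPT}_f)$.
- It uses one round and $O(\epsilon^{-2}sk\log^2n)$ units of communication. The messages do not depend on $f$.
- A site holding $A$ runs in time $O(|A|k\log n)$. The coordinator runs in time $\Delta\cdot n^{\tilde O(\epsilon^{-8})}$, without the factor $\Delta$ if $f$ is a weighted sum.

*Proof.* Each round of Algorithm 2 removes at least half of the remaining points and outputs at most $m+|S_i|$ points. This gives the bounds on the communication and on the time at the sites.

Let $\beta=1+\epsilon$. Define $f'(x)=f(x_0,x_{\lfloor\beta\rfloor},\dots,x_{\lfloor(n-1)\beta\rfloor})$, where $x_i=0$ for $i\ge n$. This is a loss, and it is a weighted sum if $f$ is. Moreover, $\mathrm{cost}^1_{f'}=\mathrm{cost}^\beta_f$ and $\mathrm{cost}^\beta_{f'}\ge\mathrm{cost}^{\beta^2}_f$. The coordinator applies Corollary 1 to $Q$ and $f'$, with the points of $Q$ as candidate centers. Let $C$ be the output and $\alpha'$ the approximation factor.

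Move each optimal center to its nearest point of $X$, obtaining $C'$. Then move each center of $C'$ to its nearest point of $Q$, obtaining $C''$. The first step at most doubles the distances of the points of $X$, and the second at most doubles those of the points of $Q$.

For every center set covered by Lemma 9, we have $\rho^Q(\beta t)\le5\rho^X(t)$ and $\rho^X(\beta t)\le5\rho^Q(t)$ for all $t\ge0$. Therefore
$$\begin{aligned}
\mathrm{cost}^{\beta^3}_{f,X}(C)&\le5\,\mathrm{cost}^{\beta^2}_{f,Q}(C)\le5\alpha'\,\mathrm{cost}^{\beta}_{f,Q}(C'')\le10\alpha'\,\mathrm{cost}^{\beta}_{f,Q}(C')\\
&\le50\alpha'\,\mathrm{cost}^1_{f,X}(C')\le100\alpha'\,\mathsf{OPT}_f.
\end{aligned}$$
Rescaling $\epsilon$ completes the proof. ∎

The event in Lemma 9 does not depend on $f$, so the coordinator can try many losses and outlier budgets without contacting the sites again. If the outliers themselves are needed for a budget $t$, the coordinator broadcasts $C$ and the radius $5\rho_C^Q(t)$. Each site then marks its points beyond that radius. By Lemma 9, at most $(1+\epsilon)t$ points are marked in total.
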